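# A One-Inequality Proof of Revenue Adequacy for Energy Transport Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network market is revenue adequate when its operator collects at least as much as it pays out. Misra, Vuffray, Zlotnik, and Rudkevich recently stated a general revenue adequacy theorem for non-convex networks whose feasible injections form a star-shaped set. Their argument uses the further property that the physical state can follow the injections as they are scaled down, and examples show that the statement is false without it. With this property made explicit, we prove the theorem from one inequality for the Lagrangian. The proof needs no constraint qualification, no cone of feasible directions, and no computation with constraint Jacobians. Under the constraint qualification of the original theorem, our hypothesis is also necessary for a guarantee that is independent of the bids. We verify it for DC power flow, steady-state gas flow, and AC power flow.

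## I. Introduction

The operator of a wholesale energy market buys and sells at locational prices, which are the Lagrange multipliers of a dispatch problem. Such a market is viable only if these transactions leave no deficit. For electricity, this requirement of revenue adequacy underlies the contract networks of Hogan [1], and Philpott and Pritchard [2] established it for convex dispatch problems.

Accurate network models are not convex, however. Lesieutre and Hiskens [3] showed that AC power flow can defeat revenue adequacy for financial transmission rights. On the positive side, Ndrio, Winnicki, and Bose [4, Theorem 2] proved that the operator's surplus is non-negative at a local optimum of AC optimal power flow (OPF) if no lower voltage limit binds. Rudkevich and Zlotnik [5] proved revenue adequacy for steady-state optimal gas flow (OGF).

Misra, Vuffray, Zlotnik, and Rudkevich [6] proposed a common explanation. Their Theorem 1 asserts revenue adequacy at any regular local optimum whose injection vector $x$ remains feasible when scaled down. Their proof infers that $-x$ is part of a feasible direction, linearizes the constraints along that direction, and combines the result with two blocks of the Karush-Kuhn-Tucker (KKT) equations in four substitutions. We know of no other proof of the general statement.

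Here we replace that computation by a comparison of two values of the Lagrangian. The comparison is a classical device. Its global form is Everett's argument [7], and its local form is the elementary half of the description of normal cones by multipliers [8, Theorem 6.14].

The statement also needs a correction. The first inference in the proof of [6] does not follow from the printed hypotheses, and **the theorem as printed is false**. We prove it under a hypothesis that holds whenever that inference is valid. We then show that this is the full strength available: at any regular state where our hypothesis fails, some market runs a deficit.

Section II contains the model, the proof, and the necessity of the hypothesis. Section III treats DC OPF and OGF, Section IV treats AC OPF, and Section V concludes.

## II. General Model and Revenue Adequacy Theorem

### A. Commodity Market Model

We use the model of [6]. Let $q\in\mathbb R^N$ be the traded quantities, $d\in\mathbb R^N$ the fixed withdrawals, $x\in\mathbb R^N$ the net injections, and $y\in\mathbb R^{N_y}$ the physical and control variables. The feasible states of the network form the set

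$$\mathcal S=\{(x,y)\mid H(x,y)=0,\ G(x,y)\le 0\},$$

whose projection on the $x$ variables is $\mathcal S_x$. The market is cleared by solving

$$\min_{q,x,y}\ c(q)\quad\text{s.t.}\quad \underline q\le q\le\overline q,\quad x=q-d,\quad (x,y)\in\mathcal S, \tag{1}$$

where $c$, $G$, and $H$ are continuously differentiable. The Lagrangian is

$$\mathcal L=c(q)+\underline\mu^T(\underline q-q)+\overline\mu^T(q-\overline q)+\lambda^T(x-q+d)+\nu_G^TG(x,y)+\nu_H^TH(x,y).$$

A *KKT point* is a feasible $(q,x,y)$, together with multipliers, such that $\nabla_{q,x,y}\mathcal L=0$ and the multipliers $\underline\mu,\overline\mu,\nu_G$ are non-negative and vanish on inactive constraints. The primal-dual local optima of [6] are KKT points. Trades are settled at the prices $\lambda$, so the operator's revenue is

$$\mathcal R=\lambda^T(d-q)=-\lambda^Tx.$$

The prices are *revenue adequate* if $\mathcal R\ge0$.

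### B. Revenue Adequacy

Our only hypothesis says that the injections can be reduced by a small fraction $t$ while the rest of the state moves by at most a constant times $t$.

**Condition 1.** The state $(x,y)\in\mathcal S$ is *scalable* if, along some sequence $t\downarrow0$, there are states $(x_t,y_t)\in\mathcal S$ with

$$x_t=(1-t)x+o(t),\qquad y_t=y+O(t).$$

**Theorem 1 (Revenue Adequacy).** *At every KKT point of (1) whose state $(x,y)$ is scalable, $\mathcal R\ge0$.*

*Proof.* Fix the multipliers and collect the terms of $\mathcal L$ that depend on the state:

$$L(x',y')=\lambda^Tx'+\nu_G^TG(x',y')+\nu_H^TH(x',y').$$

By the KKT conditions, $L(x',y')\le\lambda^Tx'$ on $\mathcal S$, equality holds at $(x,y)$, and $\nabla L(x,y)=0$. Since $(x_t,y_t)$ lies in $\mathcal S$ at distance $O(t)$ from $(x,y)$,

$$t\,\mathcal R+o(t)=\lambda^T(x_t-x)\ \ge\ L(x_t,y_t)-L(x,y)=o(t). \tag{2}$$

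Divide by $t$ and let $t\downarrow0$. ∎

The same proof allows a differentiable operating cost $k(y)$ in the objective, provided $k(y_t)\le k(y)$. Indeed, the stationary function is then $L+k$, and replacing $L$ by $L+k$ can only lower the right side of the inequality in (2). We use this for gas compressors in Section III.

### C. Necessity of the Condition

The proof of Theorem 1 is complete, and this subsection only compares its statement with [6, Theorem 1]. That theorem asserts $\mathcal R\ge0$ at a primal-dual local optimum under the following two conditions.

**Condition 2.** The Mangasarian-Fromovitz constraint qualification (MFCQ) holds at $(x,y)$. That is, $\nabla H$ has full row rank and some $\delta$ satisfies $\nabla H\,\delta=0$ and $\nabla G_A\,\delta<0$, where $G_A$ consists of the active components of $G$. (The version in [6] asks this of all components.)

**Condition 3.** The locally star-shaped (LSS) property holds: $(1-t)x\in\mathcal S_x$ for all small $t\ge0$. This includes the globally star-shaped (GSS) case, in which $s\,\mathcal S_x\subseteq\mathcal S_x$ for all $s\in[0,1]$.

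In [6], Condition 3 is used only to infer that $\mathcal S$ has a feasible direction $(-x,\delta_y)$ at $(x,y)$. Call $\delta$ *tangent* if there are points $(x,y)+t\delta+o(t)$ in $\mathcal S$ along some sequence $t\downarrow0$. Directions of feasible segments and differentiable feasible arcs are tangent. Moreover, under MFCQ, every $\delta$ satisfying

$$\nabla H\,\delta=0,\qquad \nabla G_A\,\delta\le0 \tag{3}$$

is tangent [8, Theorem 6.31]. A tangent direction $(-x,\delta_y)$ gives Condition 1 at once. Thus Theorem 1 covers every case in which the inference of [6] holds, under any of these meanings of "feasible direction."

The inference can fail because Condition 3 does not control the variables $y$ that accompany $(1-t)x$. This is harmless if $(x,y)$ minimizes $L$ globally, as it does when $G$ is convex and $H$ is affine. In that case $L(x_t,y_t)-L(x,y)\ge0$ for any $y_t$, so the inequality in (2) gives $\mathcal R\ge0$ from Condition 3 alone. In general the conclusion fails too. Both examples below have $d=0$, a scalar $y$, and no constraints $G$.

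**Example 1.** Let $N=1$, $c(q)=q$, $0\le q\le2$, and

$$H(x,y)=x-1-y^2(1-y).$$

Then $\mathcal S_x=\mathbb R$ is GSS, and MFCQ holds because $\partial H/\partial x=1$. The point $(q,x,y)=(1,1,0)$ is a strict local minimum, since feasibility forces $q>1$ when $0<|y|<1$. Its unique multipliers are $\lambda=1$, $\nu_H=-1$, and $\underline\mu=\overline\mu=0$. Hence $\mathcal R=-1$.

**Example 2.** Global optimality and continuous dependence of $y$ on $x$ do not restore the statement. Let $N=2$, $c(q)=q_1+q_2$, $q\in[1,2]\times[0,1]$, and

$$H(x,y)=x_1-x_2-1-y^3.$$

Then $\mathcal S_x=\mathbb R^2$, and $y$ is a continuous function of $x$ on $\mathcal S$. The unique global minimum is $q=x=(1,0)$, $y=0$. MFCQ holds there even with the bounds on $q$ included, by the direction $\delta_q=\delta_x=(1,1)$, $\delta_y=0$. The multipliers $\lambda=(1,-1)$, $\nu_H=-1$, $\underline\mu=(0,2)$, $\overline\mu=0$ satisfy the KKT conditions and give $\mathcal R=-1$.

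The criterion of [6] is meant to depend on the network alone, and not on the market data $c,d,\underline q,\overline q$. Under MFCQ, scalability is the weakest criterion of this kind.

**Proposition 1.** *Suppose that $(x,y)\in\mathcal S$ satisfies MFCQ and is not scalable. Then for some market data, (1) has a globally optimal KKT point with state $(x,y)$ and $\mathcal R<0$.*

*Proof.* No direction $(-x,\delta_y)$ is tangent, so none satisfies (3). Thus the linear system

$$\nabla_yH\,\delta_y=\nabla_xH\,x,\qquad \nabla_yG_A\,\delta_y\le\nabla_xG_A\,x$$

has no solution. By Farkas' lemma there are vectors $\nu_H$ and $\nu_G\ge0$, with $\nu_G$ zero on inactive constraints, such that

$$\nu_G^T\nabla_yG+\nu_H^T\nabla_yH=0,\qquad(\nu_G^T\nabla_xG+\nu_H^T\nabla_xH)\,x<0.$$

Put $\lambda^T=-(\nu_G^T\nabla_xG+\nu_H^T\nabla_xH)$, so that $\mathcal R<0$. Take $d=0$, $\underline q=\overline q=x$, $c(q)=\lambda^Tq$, and $\underline\mu=\overline\mu=0$. Then $(x,x,y)$ is a KKT point, and it is optimal because all feasible points have the same cost. ∎

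## III. Global Scaling for DC OPF and OGF

We now check that the corrected theorem serves the applications in [6]. The scalings here and in Section IV are taken from that paper. Each is a path $(sx,y^s)$ in $\mathcal S$ that has $y^1=y$ and is differentiable at $s=1$. Any such path gives Condition 1, with $t=1-s$.

### A. DC Optimal Power Flow

Here $x=p$ is the vector of power injections, and $y=(\theta,p^l)$ consists of phase angles and line flows. With $\partial i$ the set of neighbors of node $i$, the constraints are

$$\sum_{j\in\partial i}p^l_{ij}=p_i,\qquad\theta_i-\theta_j=Z_{ij}p^l_{ij},\qquad-\overline p_{ij}\le p^l_{ij}\le\overline p_{ij}.$$

**Theorem 2.** *Every KKT point of the DC OPF is revenue adequate.*

*Proof.* The state $(sp,s\theta,sp^l)$ is feasible for $s\in[0,1]$, so Theorem 1 applies. ∎

### B. Steady-State Optimal Gas Flow

Here $y$ consists of mass flows $\phi_{ij}$, compression ratios $\alpha_{ij}$, and positive squared pressures, denoted $\pi_i$ at nodes and $\pi_{ij},\pi_{ji}$ at the ends of pipe $(i,j)$. The constraints are

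$$\sum_{j\in\partial i}\phi_{ij}=x_i,\qquad \pi_{ij}-\pi_{ji}=\beta_{ij}\phi_{ij}|\phi_{ij}|, \tag{4}$$

$$\pi_{ij}=\alpha_{ij}\pi_i,\qquad\pi_{ji}=\pi_j,\qquad1\le\alpha_{ij}\le\overline\alpha_{ij}, \tag{5}$$

together with interval bounds on the squared pressures. A pipe without a compressor has $\alpha_{ij}=1$. The objective includes a differentiable compression cost $k(y)=\sum c_{ij}(\alpha_{ij})$.

**Assumption 1.** Some $\pi_c>0$ lies in all of the pressure intervals, and each $c_{ij}$ is non-decreasing.

In [6] the common pressure is assumed for the nodal intervals and is used for the pipe intervals as well. We add monotonicity of $c_{ij}$ to account for the compression cost, which the general model of [6] does not contain.

**Theorem 3.** *Under Assumption 1, every KKT point of the OGF is revenue adequate.*

*Proof.* For $s\in[0,1]$, multiply $x$ and $\phi$ by $s$, and replace each squared pressure $\pi$ by $\pi^s=(1-s^2)\pi_c+s^2\pi$. This respects the pressure intervals. It multiplies differences of squared pressures by $s^2$, so (4) is preserved. The ratio

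$$\alpha^s_{ij}=\frac{\pi^s_{ij}}{\pi^s_i}=\frac{(1-s^2)\pi_c+s^2\pi_i\,\alpha_{ij}}{(1-s^2)\pi_c+s^2\pi_i}$$

is a weighted mean of $1$ and $\alpha_{ij}$. Hence (5) holds and $k(y^s)\le k(y)$. The path is smooth at $s=1$, so Theorem 1 applies in the form with an operating cost. ∎

## IV. Local Scaling for AC Optimal Power Flow

In this section $x=(p,q)$ denotes the active and reactive net injections, and $y=(v,\theta,p^l,q^l)$ consists of voltage magnitudes, phase angles, and line flows. The constraints are

$$\sum_{j\in\partial i}p^l_{ij}=p_i,\quad\sum_{j\in\partial i}q^l_{ij}=q_i,\quad p^l_{ij}=P_{ij}(v,\theta),\quad q^l_{ij}=Q_{ij}(v,\theta),$$

$$(p^l_{ij})^2+(q^l_{ij})^2\le\overline s_{ij}^{\,2},\qquad\underline v_i\le v_i\le\overline v_i,$$

where $\underline v_i\ge0$. We use only that the power flow functions $P_{ij}$ and $Q_{ij}$ are smooth and are quadratic forms in $v$ for fixed $\theta$. The following recovers the revenue assertion of [6, Theorem 4], which was proved earlier in [4] for limits on active line flows.

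**Theorem 4.** *Every KKT point of the AC OPF with $v_i>\underline v_i$ for all $i$ is revenue adequate.*

*Proof.* For $s\in[0,1]$, the state $(sp,sq,\sqrt s\,v,\theta,sp^l,sq^l)$ satisfies the equations, the line limits, and the upper voltage limits. For $s$ near $1$ it also satisfies the lower voltage limits, so Theorem 1 applies. ∎

## V. Conclusions

Revenue adequacy follows from one observation: on the feasible set, the value $\lambda^Tx$ of the injections is bounded below by a function that touches it at the cleared state and is stationary there. A star-shaped set of injections does not suffice to exploit this, because the physical state must also follow the scaling at a bounded rate. That condition is sufficient at every KKT point, and under MFCQ it is necessary for a guarantee valid in all markets. It holds for DC power flow, for gas networks with a common admissible pressure, and for AC power flow away from the lower voltage limits.
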